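# Multiplicative Updates with Pinning and the Approximability of Rank-One Nonnegative Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rank-one approximation of a nonnegative matrix or tensor in a $\beta$-divergence, $\beta>1$, is found by maximizing a nonnegative multilinear form over a product of $\ell_p$ balls. Outside the range of Perron–Frobenius theory, known polynomial-time algorithms for this maximum lose a fixed power of the dimension $n$. For the spectral norm of a tensor of order $d$, they lose $n^{d/4-1/2}$. We show that a factor $O(n^\delta)$ is achievable in deterministic polynomial time for every $\delta>0$, every fixed order and all rational exponents. The algorithm enumerates short sequences of multiplicative updates, marginal rescalings and pinned indices. It also applies to hypercontractive norms of nonnegative matrices and to polynomials with nonnegative coefficients on the sphere. For the spectral norm of order at least three the result is tight: under the Gap Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $n^{o(1)}$.

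## 1. Introduction

Let $X\in\mathbb R_+^{n_1\times\dots\times n_d}$ be a nonzero nonnegative tensor, and let $p_1,\dots,p_d\in[1,\infty)$. We study the problem

$$
\|X\|:=\max\Big\{X(u):=\sum_{e}X_e\prod_{k=1}^d u_k(e_k)\ :\ u_k\ge0,\ \|u_k\|_{p_k}\le1\Big\},\tag{1.1}
$$

where $e=(e_1,\dots,e_d)$ ranges over the entries of $X$. The order $d$ and the exponents are fixed, and $n=\max_kn_k$. When all $p_k=2$, $\|X\|$ is the spectral norm. When $d=2$, it is an operator norm of a matrix. An algorithm has *ratio* $\rho$ if it returns a feasible $u$ with $X(u)\ge\|X\|/\rho$. We ask which ratios are attainable in polynomial time, and in particular whether some fixed power of $n$ must be lost.

### 1.1. Application to rank-one $\beta$-NMF, $\beta>1$

Nonnegative matrix factorization (NMF) and its tensor analogue are commonly fitted with the $\beta$-divergence [13],

$$
D_\beta(X,Y)=\frac1{\beta(\beta-1)}\sum_e\big(X_e^\beta+(\beta-1)Y_e^\beta-\beta X_eY_e^{\beta-1}\big).
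$$

Minimizing $D_\beta(X,Y)$ over nonnegative $Y$ of rank one is equivalent to (1.1) with $p_k=\beta/(\beta-1)$; see Section 4.1. Perron–Frobenius theory covers the range $\sum_k1/p_k\le1$, that is, $\beta\le d/(d-1)$. This leaves out matrices with $\beta>2$. It also leaves out least-squares approximation ($\beta=2$) of tensors of any order $d\ge3$.

### 1.2. Previous works

When $\sum_k1/p_k\le1$, nonlinear power iterations converge to a global solution under irreducibility assumptions [7, 9, 14]. Beyond this range they may stop at a local solution.

The spectral norm is NP-hard to compute for $d\ge3$ [17, 18]. For signed tensors, the ratios $n^{d/2-1}$ [17] and $O((n/\log n)^{d/2-1})$ [25] are known. For nonnegative coefficients, Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani [8] obtain $O_d((n/s)^{d/4-1/2})$ in time $n^{O(s)}$. They also prove a polynomial integrality gap for the basic sum-of-squares relaxation in degree four. Their ratio is the best polynomial-time ratio that we know of. Barak, Kelner and Steurer [4] give a quasi-polynomial algorithm whose error is additive. That error is proportional to the norm of a matrix flattening, which can exceed $\|X\|$ by a polynomial factor.

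For matrices, $\sum_k1/p_k>1$ corresponds to the hypercontractive norms $\|X\|_{p\to q}$ with $p<q$. These are not covered by the algorithm of [7] for nonnegative matrices. The general-purpose algorithms lose polynomial factors, for example $m^{1/12}$ for the $2\to4$ norm of a matrix with $m$ rows [15]. The inapproximability results of [3, 16] do not restrict the signs of the entries.

Within the NMF literature, NP-hardness has recently been proved for rank two in the Frobenius norm [26] and for rank one in the entrywise $\ell_1$ norm [24]. These results do not address the approximability of (1.1).

### 1.3. Contribution and outline of the paper

We prove two results.

* For every $\delta>0$, Problem (1.1) has a deterministic polynomial-time algorithm with ratio $O(n^\delta)$ (Theorem 3.1).
* Under the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm has ratio $n^{o(1)}$ for the spectral norm of binary tensors of order $d\ge3$ (Theorem 5.1).

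Hence, for the spectral norm of nonnegative tensors, every positive exponent is attainable and a vanishing exponent is not. The degree of the polynomial running time grows quickly as $\delta$ decreases, so the algorithm is of theoretical interest.

Section 2 recalls the multiplicative update for (1.1). Section 3 presents and analyzes the algorithm, and Section 4 gives its applications. Section 5 contains the lower bound, and Section 6 lists open questions.

**Notation.** Let $S=\{e:X_e>0\}$ and $N=|S|\le n^d$. For a probability distribution $\mu$ on $S$, we write $\mu_k$ for its $k$-th marginal and $H(\mu)$ for its entropy. Products, quotients and powers of vectors are entrywise, and logarithms are natural. *Gibbs' inequality* states that $\sum_i\mu(i)\log(\mu(i)/w(i))\ge0$ whenever $\mu$ is a distribution, $w\ge0$ and $\sum_iw(i)\le1$.

## 2. Preliminaries

For $u\ge0$ with $X(u)>0$, define the distribution

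$$
\mu^u(e)=\frac{X_e\prod_ku_k(e_k)}{X(u)} .
$$

Every distribution $\mu$ whose support lies in that of $\mu^u$ satisfies

$$
\log X(u)=\mathbb E_\mu\Big[\log X_e+\sum_k\log u_k(e_k)\Big]+H(\mu)+\mathrm{KL}(\mu\,\|\,\mu^u).\tag{2.1}
$$

Dropping the last term gives the Jensen minorizer of $\log X(u)$. By Gibbs' inequality, it is maximized over the feasible set at $u_k=\mu_k^{1/p_k}$. Alternating $\mu\leftarrow\mu^u$ and $u_k\leftarrow\mu_k^{1/p_k}$ is a multiplicative update of the type used in [5, 19], and it never decreases $X(u)$.

Identity (2.1) also yields the following standard duality, in the spirit of [11]. A proof is in Appendix A.1.

**Proposition 2.1.** *Let $F(\mu)=\mathbb E_\mu\log X_e+H(\mu)-\sum_kH(\mu_k)/p_k$. Then $\log\|X\|=\max_\mu F(\mu)$. If $\mu$ attains the maximum, then $u_k=\mu_k^{1/p_k}$ solves (1.1) and $\mu=\mu^u$.*

## 3. Multiplicative Updates with Pinning (MUP)

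### 3.1. Description of MUP

We first delete the zero slices of $X$. Then $n_k\le N$, and every positive distribution on $S$ has positive marginals. Let $U$ be the uniform distribution on $S$.

Given a positive distribution $\Gamma$ on $S$, let $v_k(i)$ be the largest integer power of two that is at most $\Gamma_k(i)^{1/p_k}$. The point $v(\Gamma)=(v_1,\dots,v_d)$ is feasible for (1.1). The rounding only serves to keep all numbers rational. For a positive distribution $Q$ on $\{1,\dots,n_k\}$, let

$$
\mathcal R_k(\Gamma,Q)(e)=\Gamma(e)\,\frac{Q(e_k)}{\Gamma_k(e_k)} .
$$

This is a positive distribution on $S$ whose $k$-th marginal is $Q$.

A *list* is a sequence of distributions that starts with $U$ and grows by *steps*. A step appends one of the following, where $\Gamma$ and $\Gamma'$ are already in the list.

1. **Update:** $\mathcal M(\Gamma):=\mu^{v(\Gamma)}$.
2. **Rescaling:** $\mathcal R_k(\Gamma,\Gamma'_k)$ for some mode $k$.
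3. **Pinning:** $\mathcal R_k\big(U,\tfrac12\mathbf 1_i+\tfrac12U_k\big)$ for some mode $k$ and index $i$, where $\mathbf 1_i$ is the point mass at $i$.

We say that $\Gamma$ is *within $m$ steps* of a list $L$ if it belongs to an extension of $L$ by at most $m$ steps.

> **Algorithm 1 (MUP).** Input: $X$ and an integer $T\ge1$.
>
> 1. Set $K=(d+1)T^2$ and $M=2(2K)^T$.
> 2. Enumerate all distributions $\Gamma$ within $M$ steps of the list $(U)$.
> 3. Return a point $v(\Gamma)$ with the largest value $X(v(\Gamma))$.

Guessing a bounded number of indices and propagating them through the data is also the principle of the densest-subgraph algorithm of [6]. The analysis below is different.

### 3.2. Approximation guarantee of MUP

**Theorem 3.1.** *The output $v$ of Algorithm 1 satisfies*

$$
X(v)\le\|X\|\le4^d\,N^{2/T}\,X(v).
$$

*For fixed $d$, $T$ and rational exponents, the algorithm runs in polynomial time on rational input. In particular, $T=\lceil2d/\delta\rceil$ gives the ratio $4^dn^\delta$.*

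Three comments explain how the proof works.

* We fix a feasible point $u$ and transform the weights $w_k=u_k^{p_k}$ in $T$ phases, while a parameter $\sigma$ increases from $0$ to $1$. The weights appear only in the analysis.
* The weights satisfy $\langle w_k,\Gamma_k^\sigma\rangle\le1$ for every $\Gamma$ within a prescribed number of steps of the current list. At $\sigma=0$ this says that $u$ is feasible. At $\sigma=1$, pinning turns it into the entrywise bound $w_k\le2$.
* A potential starts near $X(u)$ and ends below a constant. Up to small errors, each phase divides it by at most $X(v)^{1/T}$. So $X(v)$ cannot be much smaller than $X(u)$.

Each phase uses the following increment argument. We apply it with nested budgets, as in proofs of strong regularity lemmas [2].

**Lemma 3.2.** *Let $c:S\to(0,\infty)$, $\sigma\in(0,1]$, $m\ge1$ and $\theta=N^{1/K}$. Every list $L$ has an extension $L'$ by at most $K(m+1)$ steps with the following property. If $\Gamma$ maximizes $\langle c,\Gamma^\sigma\rangle$ over $L'$, then*

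$$
\langle c,(\Gamma')^\sigma\rangle\le\theta\,\langle c,\Gamma^\sigma\rangle\quad\text{for all }\Gamma'\text{ within }m+1\text{ steps of }L'.
$$

*Proof.* Every list contains $U$, so its maximum lies between $N^{-1}\sum_ec(e)$ and $\sum_ec(e)$. While the property fails, append at most $m+1$ steps that multiply the maximum by more than $\theta$. Since $\theta^K=N$, this happens fewer than $K$ times. ∎

*Proof of Theorem 3.1.* Write $\omega=X(v)$. By continuity, it suffices to show that $X(u)\le4^dN^{2/T}\omega$ for every strictly positive feasible $u$. Set

$$
\sigma_t=t/T,\qquad\theta=N^{1/K},\qquad m_T=1,\qquad m_{t-1}=K(m_t+1).
$$

Then $m_t\le(2K)^{T-t}$, and therefore $m_0+\dots+m_{T-1}\le M$.

For $t=0,\dots,T$, we construct a list $L_t$, an element $\Gamma^t\in L_t$ and positive vectors $w^t_1,\dots,w^t_d$ such that

$$
\big\langle w_k^t,(\Gamma'_k)^{\sigma_t}\big\rangle\le1\quad\text{for all }k\text{ and all }\Gamma'\text{ within }m_t\text{ steps of }L_t.\tag{3.1}
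$$

The potential is

$$
\Phi_t=\sum_{e\in S}X_e^{1-\sigma_t}\;\Gamma^t(e)^{\sigma_t+1/T}\prod_kw_k^t(e_k)^{1/p_k}.
$$

*Initialization.* Take $L_0=(U)$, $\Gamma^0=U$ and $w_k^0=u_k^{p_k}$. Then (3.1) holds because $u$ is feasible, and

$$
\Phi_0=N^{-1/T}X(u).\tag{3.2}
$$

*Construction of phase $t\ge1$.* Apply Lemma 3.2 to $L_{t-1}$ with $\sigma=\sigma_t$, $m=m_t$ and

$$
c(e)=X_e^{1-\sigma_{t-1}}\prod_kw_k^{t-1}(e_k)^{1/p_k}.
$$

Let $L_t$ be the resulting list and $\Gamma=\Gamma^t$ a maximizer in it. The list $L_t$ extends $L_{t-1}$ by at most $m_{t-1}$ steps. Hence (3.1) at time $t-1$ applies to $\Gamma$. Moreover, $L_t$ has at most $M$ steps in total, so $X(v(\Gamma))\le\omega$.

Put $Z=\langle c,\Gamma^{\sigma_t}\rangle$ and $\mu=c\,\Gamma^{\sigma_t}/Z$. Since $\Gamma^{t-1}\in L_t$, we have $Z\ge\Phi_{t-1}$. The conclusion of the lemma reads

$$
\mathbb E_\mu\big[(\Gamma'/\Gamma)^{\sigma_t}\big]\le\theta\quad\text{for all }\Gamma'\text{ within }m_t+1\text{ steps of }L_t.\tag{3.3}
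$$

Define the new weights by

$$
w_k^t=\frac{\mu_k}{\theta\,\Gamma_k^{\sigma_t}} .
$$

If $\Gamma'$ is within $m_t$ steps of $L_t$, then $\mathcal R_k(\Gamma,\Gamma'_k)$ is within $m_t+1$ steps. Applying (3.3) to it gives

$$
\sum_i\mu_k(i)\Big(\frac{\Gamma'_k(i)}{\Gamma_k(i)}\Big)^{\sigma_t}\le\theta,
$$

which is (3.1) at time $t$.

*Change of the potential.* By the definitions of $\Phi_t$, $c$ and $\mu$,

$$
\Phi_t=Z\;\mathbb E_\mu\Big[\Big(\frac{\Gamma(e)}{X_e}\Big)^{1/T}\prod_k\Big(\frac{w_k^t(e_k)}{w_k^{t-1}(e_k)}\Big)^{1/p_k}\Big].\tag{3.4}
$$

For each $k$,

$$
\mathbb E_{\mu_k}\log\frac{w_k^t}{w_k^{t-1}}
=\mathbb E_{\mu_k}\log\frac{\mu_k}{w_k^{t-1}\Gamma_k^{\sigma_{t-1}}}-\frac1T\,\mathbb E_{\mu_k}\log\Gamma_k-\log\theta .
$$

The first term on the right is nonnegative, by (3.1) at time $t-1$ and Gibbs' inequality. Apply Jensen's inequality to (3.4), and use $Z\ge\Phi_{t-1}$ and $\sum_k1/p_k\le d$. This gives

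$$
\log\Phi_t\ge\log\Phi_{t-1}-d\log\theta-\frac1T\,\mathbb E_\mu\log\frac{X_e\prod_k\Gamma_k(e_k)^{1/p_k}}{\Gamma(e)} .\tag{3.5}
$$

The definitions of $v(\Gamma)$ and $\mathcal M$ give

$$
X_e\prod_k\Gamma_k(e_k)^{1/p_k}\le2^d\,X(v(\Gamma))\,\mathcal M(\Gamma)(e)\le2^d\omega\,\mathcal M(\Gamma)(e).
$$

The distribution $\mathcal M(\Gamma)$ is within one step of $L_t$. So (3.3) and Jensen's inequality give

$$
\mathbb E_\mu\log\frac{\mathcal M(\Gamma)}{\Gamma}\le\frac{\log\theta}{\sigma_t}\le T\log\theta .
$$

Substituting both bounds into (3.5),

$$
\Phi_t\ge\theta^{-(d+1)}\,(2^d\omega)^{-1/T}\,\Phi_{t-1}.\tag{3.6}
$$

*Final phase.* We have $\sigma_T=1$ and $m_T=1$. Applying (3.1) to the pinning of index $i$ in mode $k$ gives $w_k^T(i)\le2$. Hence

$$
\Phi_T\le2^d\sum_e\Gamma^T(e)^{1+1/T}\le2^d .
$$

Combining this with (3.2), (3.6) and $\theta^{(d+1)T}=N^{1/T}$, we obtain

$$
2^d\ge\Phi_T\ge N^{-2/T}(2^d\omega)^{-1}X(u),
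$$

which is the claimed bound.

*Running time.* Each step has $O(dM(M+N))$ choices, so there are $(dMN)^{O(M)}$ lists. For a fixed rational $p_k$, the power of two $v_k(i)$ is found by comparing integer powers of rational numbers. All other operations are rational, and a step multiplies the total bit length by at most a polynomial in $dN$. The total time is thus $(dMN)^{O(M)}$ times a polynomial in the input length. ∎

**Quasi-polynomial time.** For fixed $d$, we have $M=T^{O(T)}$. Taking $T$ of order $\log\log n/\log\log\log n$ gives the ratio $n^{O(\log\log\log n/\log\log n)}$ in quasi-polynomial time.

## 4. Applications of MUP

### 4.1. Rank-one $\beta$-NMF and its tensor version

Let $\mathcal E(Y)=D_\beta(X,0)-D_\beta(X,Y)$ be the part of the divergence explained by $Y$. For $\beta=2$, this is half of the explained sum of squares.

**Corollary 4.1.** *Fix $d$, a rational $\beta>1$ and $\delta>0$. A nonnegative rank-one $Y$ whose value $\mathcal E(Y)$ is within a factor $O(n^\delta)$ of the maximum can be computed in polynomial time.*

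*Proof.* Write $Y=\lambda\,y_1\otimes\dots\otimes y_d$ with $\lambda\ge0$, $y_k\ge0$ and $\|y_k\|_\beta=1$. The vectors $u_k=y_k^{\beta-1}$ range over the nonnegative unit vectors of $\ell_p$, where $p=\beta/(\beta-1)$, and

$$
\mathcal E(Y)=\frac{\lambda^{\beta-1}X(u)}{\beta-1}-\frac{\lambda^\beta}{\beta}.
$$

The maximum over $\lambda$ is attained at $\lambda=X(u)$ and equals $X(u)^\beta/(\beta(\beta-1))$. Apply Theorem 3.1 with $\delta/\beta$ in place of $\delta$, and normalize the output. Evaluating the roots to a small constant relative accuracy costs only a constant factor. ∎

This guarantee concerns the explained part. It is not a multiplicative bound on the residual $D_\beta(X,Y)$.

### 4.2. Hypercontractive norms and polynomials on the sphere

**Corollary 4.2.** *For every $\delta>0$, the following can be approximated within a factor $O(n^\delta)$ in deterministic polynomial time:*

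*(a) the norm $\|X\|_{p\to q}$ of a nonnegative matrix, for fixed rational $1<p<q<\infty$;*

*(b) $\max_{\|x\|_2=1}|f(x)|$, for a form $f$ of fixed degree $d$ in $n$ variables with nonnegative coefficients.*

*Proof.* Part (a) is (1.1) with the exponents $q/(q-1)$ and $p$.

For (b), let $X$ be the symmetric tensor with $f(x)=X(x,\dots,x)$, and take all $p_k=2$. Then $|f|\le\|X\|$ on the sphere. Given the output $v$ of MUP, set $x=(\frac1d\sum_kv_k^2)^{1/2}$. Then $\|x\|_2\le1$ and $x\ge d^{-1/2}v_k$ for each $k$. Hence $f(x/\|x\|_2)\ge f(x)\ge d^{-d/2}X(v)$. ∎

Part (a) with $p=2$ estimates the largest $q$-th directional moment of a nonnegative data set. Part (b) replaces the polynomial-time ratio $O(n^{d/4-1/2})$ of [8] by $O(n^\delta)$.

## 5. A matching lower bound

Gap-ETH [12, 21] asserts that exponential time is needed to distinguish satisfiable sparse 3-SAT formulas from those in which every assignment violates a constant fraction of the clauses. Degree reduction [23] and the clause–variable construction both have linear size. They turn Gap-ETH into the following statement.

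> There are integers $r,\Delta$ and constants $\gamma,c_0>0$ for which the following task cannot be solved in time $O(2^{c_0\nu})$. The input consists of $\nu$ variables with labels in $\{1,\dots,r\}$, and constraints on pairs of distinct variables, with each variable in at most $\Delta$ constraints. The task is to distinguish satisfiable instances from those in which every assignment violates at least $\gamma\nu$ constraints.

**Theorem 5.1.** *Assume Gap-ETH. For every $C$ there is $\delta>0$ such that no algorithm running in time $O(n^C)$ approximates the spectral norm of tensors in $\{0,1\}^{n\times n\times n}$ within a factor $n^\delta$. In particular, no polynomial-time algorithm has ratio $n^{o(1)}$.*

Appending modes of size one extends the theorem to all $d\ge3$. The reduction combines a Motzkin–Straus gadget [22] with birthday repetition [1]. Related constructions for densest subgraphs appear in [10, 20], and [10] also uses an entropy analysis.

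**Construction.** Fix an integer $g\ge\max(3,4\Delta/\gamma)$. Color the constraint graph with $\Delta+1$ colors. Pad each color class with fewer than $g$ unconstrained variables, and split it into groups of exactly $g$ variables. This gives $\ell\le\nu/g+\Delta+1$ groups, and no constraint lies inside a group.

A *symbol* is a pair (variable, label). Two symbols *conflict* if together they violate a constraint. The tensor $X$ has three modes.

* The first two modes are indexed by sequences $a=(a_1,\dots,a_\ell)$ and $b=(b_1,\dots,b_\ell)$, where $a_j$ and $b_j$ are symbols of group $j$.
* The third mode is indexed by sequences $z=(z_1,\dots,z_\ell)$, where $z_j$ is an unordered pair of symbols of group $j$ with distinct variables.

Set $X_{abz}=1$ if $z_j=\{a_j,b_j\}$ for all $j$ and no $a_j$ conflicts with any $b_i$. Set $X_{abz}=0$ otherwise. Pad with zero slices so that every mode has size $n=(gr)^{2\ell}$, and let

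$$
\varphi=\tfrac12\log(2-2/g).
$$

The next lemma is proved in Appendix A.3.

**Lemma 5.2.** *There is $\eta>0$, depending only on $g,r,\Delta,\gamma$, such that the following holds for all large $\nu$. If every assignment violates at least $\gamma\nu$ constraints, then $\|X\|\le e^{\ell(\varphi-\eta)}$.*

*Proof of Theorem 5.1.* Suppose that the instance is satisfiable. Independently in each group, choose a uniform ordered pair of distinct variables, and label them by a fixed satisfying assignment. This defines a distribution on the support of $X$. Proposition 2.1 gives

$$
\log\|X\|\ge\ell\Big(\log\big(g(g-1)\big)-\log g-\tfrac12\log\tfrac{g(g-1)}2\Big)=\ell\varphi .
$$

By Lemma 5.2, the two cases are separated by the factor $e^{\eta\ell}=n^{\delta_0}$, where $\delta_0=\eta/(2\log(gr))$.

An algorithm with running time $O(n^C)$ and ratio $n^{\delta_0/3}$ would therefore distinguish them. Including the construction of $X$, this takes time

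$$
n^{C+O(1)}=O\big(2^{(C+O(1))\,2\nu\log_2(gr)/g}\big).
$$

For $g$ large enough in terms of $C$, this is $O(2^{c_0\nu})$, contradicting Gap-ETH. ∎

## 6. Conclusion and further work

A bounded number of multiplicative updates, rescalings and pinnings approximates every norm of the form (1.1) within an arbitrarily small power of the dimension. Under Gap-ETH, this is optimal for the spectral norm of nonnegative tensors of order at least three.

Two questions remain open. First, our analysis uses $(1/\delta)^{O(1/\delta)}$ steps for fixed $d$, and we do not know whether polynomially many in $1/\delta$ suffice. Second, the lower bound uses three modes. For matrices, and hence for rank-one $\beta$-NMF with $\beta>2$, a constant ratio is not excluded.

## Appendix A. Technical proofs

### A.1. Proof of Proposition 2.1

Given $\mu$, the point $u_k=\mu_k^{1/p_k}$ is feasible, and (2.1) reads

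$$
\log X(u)=F(\mu)+\mathrm{KL}(\mu\|\mu^u).
$$

Hence $F(\mu)\le\log\|X\|$, and equality forces $u$ to be optimal and $\mu=\mu^u$.

Conversely, let $u$ be optimal and $\mu=\mu^u$. Gibbs' inequality gives $\mathbb E_{\mu_k}\log u_k^{p_k}\le-H(\mu_k)$. Then (2.1) yields $\log\|X\|\le F(\mu)$. ∎

### A.2. A single group

Consider the distributions $\pi$ of an ordered pair $(A,B)$ of symbols of one group with distinct variables. Let

$$
F_0(\pi)=H(A,B)-\tfrac12H(A)-\tfrac12H(B)-\tfrac12H(\{A,B\}).
$$

Call a distribution $x$ on the symbols *balanced* if each variable has mass $1/g$. For such $x$, let $\kappa_x(s'|s)=\frac g{g-1}x(s')$ if $s$ and $s'$ have distinct variables, and $\kappa_x(s'|s)=0$ otherwise. Put $\pi^x(s,s')=x(s)\kappa_x(s'|s)$.

**Lemma A.1.** *The maximum of $F_0$ is $\varphi$, and every maximizer equals $\pi^x$ for some balanced $x$. Consequently, for each $\rho>0$ there is $C_\rho$ such that every $\pi$ satisfies*

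$$
\min_{x\text{ balanced}}\|\pi-\pi^x\|_1\le\rho+C_\rho\big(\varphi-F_0(\pi)\big).
$$

*Proof.* The function $F_0$ is the functional of Proposition 2.1 for the binary tensor supported on the triples $(s,s',\{s,s'\})$.

Fix nonnegative unit vectors $u,v$ in the first two modes. The best third vector is proportional to $(u_sv_{s'}+u_{s'}v_s)_{\{s,s'\}}$. Let $u_y,v_y$ be the restrictions of $u,v$ to the symbols of variable $y$, and put $c_y=\|u_y\|\|v_y\|$. Then $\sum_yc_y\le1$, and the squared value is

$$
\begin{aligned}
\sum_{y\ne y'}\big(\|u_y\|^2\|v_{y'}\|^2+\langle u_y,v_y\rangle\langle u_{y'},v_{y'}\rangle\big)
&\le1+\Big(\sum_yc_y\Big)^2-2\sum_yc_y^2\\
&\le1+\Big(1-\frac2g\Big)\Big(\sum_yc_y\Big)^2\le2-\frac2g .
\end{aligned}
$$

Since $g\ge3$, equality holds exactly when $u=v$ and $\|u_y\|^2=1/g$ for all $y$. By Proposition 2.1, the maximum of $F_0$ is $\varphi$, and each maximizer is proportional to $u_s^2u_{s'}^2$ for such a $u$. This is $\pi^x$ with $x=u^2$.

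Finally, the distributions at distance at least $\rho$ from every $\pi^x$ form a compact set. On this set the continuous function $\varphi-F_0$ is bounded below by a positive constant. All distances are at most $2$, which gives the last claim. ∎

### A.3. Proof of Lemma 5.2

Take $\nu$ large enough that $\ell\le\nu$ and $\Delta\ell\le\gamma\nu/2$. Suppose that $\log\|X\|>\ell(\varphi-\eta)$. Let $(A,B)$ be the first two components of a sample from a maximizer $\mu$ in Proposition 2.1. They determine the third component. Define the random conditional laws

$$
\pi_j=\mathrm{law}(A_j,B_j\mid A_{<j},B_{<j}),\qquad P_j=\mathrm{law}(A_j\mid A_{<j}),\qquad Q_j=\mathrm{law}(B_j\mid A,B_{<j}).
$$

*Step 1: entropy estimates.* By the chain rule for mutual information,

$$
J:=\sum_jI(A_j;B_{<j}\mid A_{<j})=\sum_{i<j}I(A_j;B_i\mid A_{<j},B_{<i})=\sum_iI(B_i;A_{>i}\mid A_{\le i},B_{<i}).
$$

Writing $\pi_j^{(1)}$ for the first marginal of $\pi_j$, this says that

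$$
J=\sum_j\mathbb E\,\mathrm{KL}\big(\pi_j^{(1)}\|P_j\big)=\sum_j\mathbb E\,\mathrm{KL}\big(Q_j\|\pi_j(\cdot|A_j)\big).\tag{A.1}
$$

Expand the four entropies in $F(\mu)$ by the chain rule, and condition each $j$-th term on all of $(A_{<j},B_{<j})$. This leaves $H(A,B)$ unchanged, decreases $H(A)$ by exactly $J$, and does not increase the other two. Hence

$$
F(\mu)\le\sum_j\mathbb EF_0(\pi_j)-J/2 .
$$

Since $F_0\le\varphi$, it follows that

$$
\sum_j\mathbb E[\varphi-F_0(\pi_j)]\le\eta\ell,\qquad J\le2\eta\ell.\tag{A.2}
$$

*Step 2: most groups are nearly balanced.* Let $x_j$ be a balanced distribution minimizing $\|\pi_j-\pi^{x_j}\|_1$, chosen as a function of $(A_{<j},B_{<j})$. Then $\|\pi_j^{(1)}-x_j\|_1\le\|\pi_j-\pi^{x_j}\|_1$. By the triangle inequality,

$$
\mathbb E\big[\|\pi_j(\cdot|A_j)-\kappa_{x_j}(\cdot|A_j)\|_1\ \big|\ A_{<j},B_{<j}\big]\le2\|\pi_j-\pi^{x_j}\|_1 .
$$

Set

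$$
\epsilon_j=\|P_j-x_j\|_1+\|Q_j-\kappa_{x_j}(\cdot|A_j)\|_1 .
$$

Combine Lemma A.1, (A.1) and (A.2) with Pinsker's inequality and the concavity of the square root. This gives

$$
\frac1\ell\sum_j\mathbb E\epsilon_j\le\xi:=3(\rho+C_\rho\eta)+4\sqrt\eta .
$$

Let $\tau=1/(4gr)$. Call group $j$ *bad* if $\epsilon_j>\tau$, and let $W$ be the number of bad groups. By Markov's inequality, $\mathbb EW\le\xi\ell/\tau$.

*Step 3: decoding an assignment.* For a variable $y$ in group $j$, let $s_y$ be a symbol of $y$ with the largest $P_j$-mass, breaking ties in a fixed order. It is a function of $A_{<j}$, and the symbols $s_y$ form an assignment.

Some symbol of $y$ has $x_j$-mass at least $4\tau$. So if group $j$ is not bad, then $P_j(s_y)\ge3\tau$ and $x_j(s_y)\ge2\tau$. Therefore

$$
Q_j(s_y)\ge\tau\quad\text{if group $j$ is not bad and $y$ is not the variable of }A_j.\tag{A.3}
$$

*Step 4: counting violated constraints.* Consider a constraint $h$ between $y'$ in group $i$ and $y$ in group $j$, where $i<j$. Let $V_h$ be the event that all of the following hold:

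* $s_{y'}$ and $s_y$ violate $h$;
* $P_j(s_y)\ge\tau$;
* $y'$ is not the variable of $A_i$.

The assignment violates at least $\gamma\nu$ constraints. The second condition excludes at most $g\Delta W$ of them, and the third excludes at most $\Delta\ell$. Hence

$$
\sum_h\Pr(V_h)\ge\gamma\nu/2-g\Delta\,\mathbb EW.\tag{A.4}
$$

The event $V_h$ is determined by $A_{<j}$, so $\Pr(V_h\text{ and }A_j=s_y)\ge\tau\Pr(V_h)$. On this smaller event, $s_{y'}$ conflicts with $A_j$. The support of $X$ contains no conflict, and $Q_i$ is conditioned on all of $A$, so $Q_i(s_{y'})=0$. By (A.3), group $i$ is bad. Each group meets at most $g\Delta$ constraints, and thus

$$
\tau\sum_h\Pr(V_h)\le g\Delta\,\mathbb EW.\tag{A.5}
$$

Combining (A.4) and (A.5) with $\mathbb EW\le\xi\nu/\tau$ gives

$$
\gamma/2\le g\Delta(1+1/\tau)\,\xi/\tau .
$$

Choosing first $\rho$ and then $\eta$ small enough makes this false. ∎
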